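# Characterizing Conditional Independence in Testing Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Testing Bayesian Network (TBN) uses the evidence to select a Bayesian network and then reasons with it. Shen et al. (2019) showed that d-separation implies independence in TBNs, provided the evidence is hard and no node tests evidence at or below itself. We remove both restrictions and prove a converse. A rule for selecting networks from evidence respects d-separation if and only if it is equivalent to a *two-pass* TBN, in which every node tests the posterior of its own family given all the evidence. For selection with arbitrary evidence scopes, where d-separation can fail, we give a polynomial-time graphical criterion for independence that is sound and complete.

## 1. Introduction

A Testing Bayesian Network (TBN) looks at the evidence, chooses a conditional probability table (CPT) for each testing node, and answers the query in the resulting Bayesian network (BN). This turns marginal queries into universal approximators (Choi & Darwiche, 2018; Choi et al., 2018). The price is that answers under different evidence come from different distributions, so it is not evident what the graph still asserts.

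The closest earlier result is the main theorem of Shen et al. (2019, Theorem 2): if $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$, then a TBN gives the same answer on $\mathbf X$ under evidence $\mathbf z$ and under evidence $\mathbf{zy}$. That theorem concerns hard evidence, although the inputs to a TBN are generally soft. It also assumes that each CPT is selected once, without using evidence at or below its node. Selections that influence one another were left for future treatment by Choi et al. (2018, footnote 7).

We strengthen this theorem in three ways. First, we give a sound and complete independence criterion for any number of selection steps, with any evidence scopes and with hard or soft evidence. Next, we show that the criterion reduces to d-separation for a broad class of scopes, including the scope that contains all evidence. Finally, we prove a converse, which is our main result: *every* way of selecting BNs that respects d-separation is equivalent to a TBN of one simple form.

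The converse builds on the idea of emulating evidence-dependent CPTs by tests, which Huang & Darwiche (2021) used to recover particular queries from modeling errors. Our emulation is exact, and it applies to every graph and to all queries at once.

Section 2 fixes notation and Section 3 introduces the selection mechanisms. Section 4 collects the facts we need about BNs. Section 5 treats independence, Section 6 the converse, and Section 7 concludes. All proofs are in Appendix A.

## 2. Evidence and Selection

Fix a DAG $G$ with nodes $\mathbf V$, each having finitely many states and at least two. The *family* $\mathrm{Fa}(N)$ consists of node $N$ and its parents. The set $\mathrm{An}(\mathbf S)$ consists of $\mathbf S$ and its ancestors, and $\mathbf S$ is *ancestral* if $\mathrm{An}(\mathbf S)=\mathbf S$. A BN $\theta$ has a CPT $\theta_N=(\theta_{n|\mathbf u})$ for each node. It is *positive* if all its entries are. "Almost every" refers to Lebesgue measure on the parameters.

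### 2.1. Evidence

*Evidence* $\Lambda$ assigns to each node a nonnegative likelihood vector $\lambda_N$ that sums to one (Pearl, 1988). A uniform vector means no evidence, and a point mass means hard evidence. We write $E(\Lambda)$ for the nodes with non-uniform vectors and $H(\Lambda)$ for those with point masses. The posterior is

$$P_\theta(\mathbf v\mid\Lambda)\ \propto\ \prod_{N\in\mathbf V}\theta_{n|\mathbf u}\,\lambda_N(n).\tag{1}$$

It is *defined* if the right side is not identically zero, which always holds for positive $\theta$. An instantiation is *compatible* with $\Lambda$ if each of its states has positive likelihood.

The projection $\Lambda|_{\mathbf S}$ makes every vector outside $\mathbf S$ uniform, and $\Lambda-\mathbf Y$ denotes $\Lambda|_{\mathbf V\setminus\mathbf Y}$. A *domain* is a set of evidence closed under projection. Examples are all hard evidence, all evidence with rational likelihoods, and all evidence.

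### 2.2. Selection Rules

**Definition 1** *A selection rule on a domain $\mathcal D$ assigns to each $\Lambda\in\mathcal D$ a BN $\theta^\Lambda$ over $G$ whose posterior given $\Lambda$ is defined. Its answers are $Q(\mathbf X\|\Lambda)=P_{\theta^\Lambda}(\mathbf X\mid\Lambda)$. Two rules are equivalent if all their answers agree.*

No assumption is made on how $\theta^\Lambda$ is computed.

A path is *active* under $\Lambda$ if its endpoints and non-colliders lie outside $H(\Lambda)$ and its colliders lie in $\mathrm{An}(E(\Lambda))$. Paths with a single node are allowed.

**Definition 2** *For $\mathbf Y\subseteq E(\Lambda)$, write $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$ if no path from $\mathbf X$ to $\mathbf Y$ is active under $\Lambda-\mathbf Y$. A rule respects d-separation if $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$ always implies $Q(\mathbf X\|\Lambda)=Q(\mathbf X\|\Lambda-\mathbf Y)$.*

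For hard evidence $\Lambda=\mathbf{zy}$, the premise is classical d-separation. The conclusion is then independence as defined by Shen et al. (2019).

## 3. CPT Selection with Arbitrary Evidence

Evidence below a node cannot be propagated upward until the node has a CPT. We remove this obstacle by giving every node a default CPT, which selection may later overwrite.

**Definition 3** *A schedule is a sequence of steps $(T_s,\mathbf W_s,\mathbf S_s)$, $s=1,\dots,k$, each consisting of a node, a tested set and an evidence scope. A parameterization consists of a default BN and functions $f_1,\dots,f_k$. Given $\Lambda$, we start from the default BN, and step $s$ replaces the CPT of $T_s$ in the current BN $\theta$ by*

$$f_s\big(P_\theta(\mathbf W_s\mid\Lambda|_{\mathbf S_s})\big).$$

*The answer $Q(\mathbf X\|\Lambda)$ is the posterior in the final BN. It is defined when all posteriors used are defined.*

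**Definition 4** *A schedule is closed if every $\mathbf S_s$ is ancestral and $\mathbf W_s\subseteq\mathrm{Fa}(T_s)\cap\mathbf S_s$.*

An original TBN has one step per testing node, in topological order, and tests the parents of that node. Its default CPTs at testing nodes are never used. The scope of Choi & Darwiche (2018) is the set of proper ancestors of $T_s$. The scope of Shen et al. (2019) omits only the nodes at or below testing nodes that are not proper ancestors of $T_s$. Both schedules are closed. So is any schedule that tests parents with scope $\mathbf V$, in any order and with any number of repetitions.

Our second mechanism selects all CPTs in parallel.

**Definition 5** *A two-pass TBN has positive reference BNs $\eta_1,\dots,\eta_m$ over $G$, and a function $f_{N,\mathbf u}$ for each node $N$ and parent state $\mathbf u$. Given $\Lambda$, it computes the test vectors*

$$t_{N,\mathbf u}(\Lambda)=\big(P_{\eta_i}(n\mathbf u\mid\Lambda)\big)_{i,n}$$

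*and selects $f_{N,\mathbf u}(t_{N,\mathbf u}(\Lambda))$ as the distribution of $N$ given $\mathbf u$.*

The first pass computes family posteriors in the reference BNs, and the second answers the query in the selected BN. A regular node has constant functions, and roots may be testing. If there is no evidence at or below $N$, then $P_{\eta_i}(n\mathbf u\mid\Lambda)$ is a fixed multiple of $P_{\eta_i}(\mathbf u\mid\Lambda)$. The test is then the familiar one on the parents.

## 4. Requisite Evidence in BNs

Given $\mathbf X$ and $\Lambda$, let $E=E(\Lambda)$, $H=H(\Lambda)$ and $A=\mathrm{An}(\mathbf X\cup E)$. Let $M$ be the moral graph of $A$, in which two nodes are adjacent if they belong to $\mathrm{Fa}(N)$ for some $N\in A$. We define four sets:

- $C(\mathbf X,\Lambda)$ contains the nodes reachable from $\mathbf X\setminus H$ in $M$ after $H$ is deleted.
- $F(\mathbf X,\Lambda)$ contains the nodes $N\in A$ whose family meets $C$.
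- $K(\mathbf X,\Lambda)=\mathbf X\cup\bigcup_{N\in F}\mathrm{Fa}(N)$.
- $R(\mathbf X,\Lambda)=K\cap E$.

We call $\Lambda[\mathbf X]=\Lambda|_{R}$ the *requisite evidence* for $\mathbf X$. The sets $F$ and $R$ are versions of the requisite CPTs and observations of Geiger et al. (1990) and Shachter (1998). The next proposition records their basic properties, which are essentially standard.

**Proposition 1** *Let $C,F,K,R$ be the sets for $(\mathbf X,\Lambda)$.*

*(a) For $\mathbf Y\subseteq E$, we have $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$ iff $\mathbf Y\cap R=\emptyset$. In that case $(\mathbf X,\Lambda-\mathbf Y)$ has the same four sets.*

*(b) If the posterior is defined, then $P_\theta(K\mid\Lambda)$ is the normalization of $\prod_{N\in F}\theta_N\prod_{N\in R}\lambda_N$.*

*(c) If $\mathbf S$ is ancestral and $\mathbf W\subseteq K\cap\mathbf S$, then $F(\mathbf W,\Lambda|_{\mathbf S})\subseteq F$ and $R(\mathbf W,\Lambda|_{\mathbf S})\subseteq R$.*

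Thus $\Lambda[\mathbf X]$ determines the four sets and, together with the CPTs of $F$, the posterior on $\mathbf X$. We also need the reverse direction: a generic posterior distinguishes different requisite evidence. Our proof adapts the active-path and polynomial arguments of Geiger & Pearl (1988) and Meek (1995) to a comparison of two arbitrary bodies of evidence.

**Proposition 2** *Let $\mathbf x$ be compatible with $\Lambda$.*

*(a) If $\Lambda[\mathbf X]\neq\Lambda'[\mathbf X]$, then $P_\theta(\mathbf x\mid\Lambda)\neq P_\theta(\mathbf x\mid\Lambda')$ for almost every $\theta$.*

*(b) If $T\in F(\mathbf X,\Lambda)$, then for almost every pair $(\theta,\phi)$, replacing the CPT of $T$ by $\phi$ changes $P_\theta(\mathbf x\mid\Lambda)$.*

## 5. Conditional Independence

### 5.1. A Complete Criterion

Fix a schedule, a set $\mathbf X$, and evidence $\Lambda$ and $\Lambda'$. Treat the query as step $k+1$, with $\mathbf W_{k+1}=\mathbf X$ and $\mathbf S_{k+1}=\mathbf V$. Write $\Lambda_s$ and $\Lambda'_s$ for the projections on $\mathbf S_s$.

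**Definition 6** *Going through $s=1,\dots,k+1$, we mark step $s$ if either of the following holds.*

- *(M1) $\Lambda_s[\mathbf W_s]\neq\Lambda'_s[\mathbf W_s]$.*
- *(M2) Some node of $F(\mathbf W_s,\Lambda_s)$ received its current CPT from a marked step.*

Given the nodes with evidence, with hard evidence, and with differing likelihoods, each step takes time linear in the size of $G$. Condition (M2) is analogous to strategic relevance between decision rules in games (Koller & Milch, 2003).

**Theorem 1** *We have $Q(\mathbf X\|\Lambda)=Q(\mathbf X\|\Lambda')$ under every parameterization for which both sides are defined iff step $k+1$ is unmarked. If it is marked, the answers differ under a parameterization with positive CPTs in which each $f_s$ is constant or chooses between two CPTs by one threshold test.*

Taking $\Lambda'=\Lambda-\mathbf Y$ decides independence for every schedule and all given state spaces.

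### 5.2. d-separation

For closed schedules, the criterion is exactly d-separation.

**Theorem 2** *For a closed schedule, $Q(\mathbf X\|\Lambda)=Q(\mathbf X\|\Lambda-\mathbf Y)$ holds under every parameterization for which both sides are defined iff $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$.*

This covers both selection methods of Shen et al. (2019), whose induction over the selection order we follow. It also covers soft evidence, evidence at or below testing nodes, and repeated selection.

The requirement $\mathbf W_s\subseteq\mathbf S_s$ cannot be dropped. Consider $Y\to Z\to X$ with $P(y)=0.5$ and $P(z|y)=P(\bar z|\bar y)=0.9$. Let $X$ test whether the posterior of $z$ is at least $0.6$, using the ancestral scope $\{Y\}$. The tested value is $0.5$ under evidence $z$ and $0.9$ under evidence $zy$. So $Q(x\|z)$ and $Q(x\|zy)$ can differ, although $Z$ d-separates $X$ from $Y$.

The general hypothesis stated by Shen et al. (2019, Section 4.2) permits this scope, so it needs the added condition that the scope contain the parents. Their two concrete methods meet this condition.

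Independence also survives when selections depend on each other cyclically. Give each node a continuous function $f_N$ from distributions on $\mathrm{Fa}(N)$ to positive CPTs. Call $\theta$ *self-consistent* for $\Lambda$ if $\theta_N=f_N(P_\theta(\mathrm{Fa}(N)\mid\Lambda))$ for all $N$.

**Proposition 3** *Self-consistent BNs exist for every $\Lambda$. If $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$, the set of posteriors on $\mathbf X$ that they yield is the same for $\Lambda$ and for $\Lambda-\mathbf Y$.*

## 6. The Converse

We now ask which selection rules, among all possible ones, respect d-separation.

**Definition 7** *A selection rule is local if $\theta^\Lambda_N=\theta_N^{\Lambda[\mathrm{Fa}(N)]}$ for all $N$ and $\Lambda$.*

That is, each CPT depends only on the evidence that is requisite for its own family. Let $d=\sum_N(|N|-1)$ be the dimension of the evidence space, where $|N|$ is the number of states of $N$.

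**Theorem 3** *For a selection rule on any DAG and any domain $\mathcal D$, the following are equivalent.*

1. *The rule respects d-separation.*
2. *The rule is equivalent to a local rule.*
3. *The rule is equivalent to a two-pass TBN over the same DAG and state spaces.*

*In (3) one can take $m=1$ if $\mathcal D$ is countable, and $m=2d+1$ in general. Almost every choice of that many reference BNs works for all rules on $\mathcal D$ simultaneously. If $\mathcal D$ is finite, as it is for hard evidence, each $f_{N,\mathbf u}$ need only compare one weighted sum $\sum_n w_nP_{\eta_1}(n\mathbf u\mid\Lambda)$ with finitely many thresholds.*

Hence no further extension of CPT selection can gain expressiveness without violating a d-separation. For example, by Theorem 2, a closed schedule of any length with positive CPTs collapses to two passes. The theorem concerns representation and not size: the selection functions may be discontinuous, and the number of thresholds may be exponential.

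The characterization is stable under small violations of independence.

**Proposition 4** *Suppose $Q(\mathbf X\|\Lambda)$ and $Q(\mathbf X\|\Lambda-\mathbf Y)$ are within total variation distance $\varepsilon$ whenever $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$. Then some local rule has all its answers within $2|\mathbf V|\varepsilon$ of those of $Q$.*

For single-variable queries, we need not even assume that the answers come from BNs.

**Corollary 1** *For each node $N$ and each $\Lambda\in\mathcal D$, let $q_N(\Lambda)$ be a distribution on the states of $N$ compatible with $\Lambda$. Some two-pass TBN has $Q(N\|\Lambda)=q_N(\Lambda)$ for all $N$ and $\Lambda$ iff $q_N(\Lambda)=q_N(\Lambda-\mathbf Y)$ whenever $\mathrm{dsep}(\{N\},\Lambda,\mathbf Y)$.*

The marginals of a BN obey further constraints, such as the one that rules out Simpson's paradox (Shen et al., 2019, Proposition 4). For two-pass TBNs, d-separation is the only constraint linking these answers.

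Finally, the converse fails for the original TBNs, and the bound $2d+1$ has the right order.

**Proposition 5** *(a) On $A\to B$ with binary nodes and hard evidence, some local rule is not equivalent to any TBN whose nodes ignore the evidence at or below them.*

*(b) On a chain of $d$ binary nodes with the domain of all evidence, no choice of $m<d$ reference BNs works for all local rules.*

## 7. Conclusion

We showed that d-separation remains valid in TBNs under soft evidence, descendant evidence, and repeated or cyclic selection. For arbitrary scopes, we replaced it with a criterion that is sound and complete. We then showed that d-separation characterizes two-pass TBNs among all evidence-dependent BNs. This parallels the classical equivalence between the global Markov property and factorization.

## A. Proofs

**Proposition 1** Families of nodes in $A$ are cliques of $M$. Hence $K\setminus H=C\subseteq F$, and every neighbor of $C$ outside $C$ lies in $K\cap H\subseteq R$.

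(a) If $\mathbf Y$ meets $\mathbf X$, both conditions fail, so assume it does not. Let $\mathbf Z=H\setminus\mathbf Y$. For three disjoint sets, d-separation is equivalent to separation in the moral graph of the ancestral set they generate (Lauritzen et al., 1990). Apply this after attaching an observed leaf to each node of $E\setminus(H\cup\mathbf Y)$. It shows that $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$ holds iff $\mathbf Z$ separates $\mathbf X\setminus\mathbf Z$ from $\mathbf Y$ in $M$.

If $\mathbf Y\cap R=\emptyset$, then $\mathbf Y\cap K=\emptyset$ and $K\cap H\subseteq\mathbf Z$. A path from $\mathbf X\setminus\mathbf Z$ that avoids $\mathbf Z$ therefore stays in $C$ and misses $\mathbf Y$. Conversely, a node of $\mathbf Y\cap R$ lies in $C$ or is adjacent to it, so such a path reaches it.

Now assume $\mathbf Y\cap R=\emptyset$. We claim $F\subseteq\mathrm{An}(\mathbf X\cup R)$. From $N\in F$, follow a directed path until it first meets $\mathbf X\cup E$. A node of $F$ outside $E$ lies in $K\setminus H=C$, so its successor on the path lies in $F$. The last node is therefore in $F\cap(\mathbf X\cup E)\subseteq\mathbf X\cup R$, proving the claim.

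So the moral graph for $\Lambda-\mathbf Y$ is a subgraph of $M$ that retains $F$ and all edges incident to $C$. The evidence on $K$ is unchanged. Hence the four sets are unchanged.

(b) In (1), sum out the nodes outside $A$, children first, and fix the hard evidence. The only factors that mention $C$ are the CPTs of $F$ and the likelihoods on $C$. They mention no other unfixed variable. Summing out $A\setminus(C\cup H)$ thus contributes a constant, which is positive because the posterior is defined.

(c) The ancestral set for $(\mathbf W,\Lambda|_{\mathbf S})$ is contained in $A\cap\mathbf S$. Its moral graph is a subgraph of $M$, and on this subgraph $\Lambda|_{\mathbf S}$ and $\Lambda$ have the same hard nodes. Since $\mathbf W\setminus H\subseteq C$, we get $C(\mathbf W,\Lambda|_{\mathbf S})\subseteq C$. The inclusions for $F$, $K$ and $R$ follow. □

**Proposition 2** (a) If $\mathbf x$ is incompatible with $\Lambda'$, every positive $\theta$ works, so assume it is compatible with both. After clearing denominators, equality of the two posteriors is a polynomial equation in $\theta$. It suffices to find one BN, possibly with zeros, in which the two posteriors are defined and differ.

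Let $\Delta=\{N:\lambda_N\neq\lambda'_N\}$. Let $\Lambda^\circ$ be the common projection of $\Lambda$ and $\Lambda'$ on $\mathbf V\setminus\Delta$, and put $E^\circ=E(\Lambda^\circ)$ and $\mathbf Z=H(\Lambda^\circ)$. Some path from $\mathbf X$ to $\Delta$ is active under $\Lambda^\circ$. Otherwise Proposition 1(a) would give $\Lambda[\mathbf X]=\Lambda^\circ[\mathbf X]=\Lambda'[\mathbf X]$.

*Finding a tree.* Define active walks like active paths, treating each occurrence of a node separately. Among walks from $\mathbf X$ to $\Delta$ that are active under $\Lambda^\circ$, choose $\pi$ with the fewest colliders and, subject to this, the fewest edges. Let it run from $X_0$ to $Y$. For each collider choose a shortest directed path to $E^\circ$, called its *tail*. A tail may be a single node, and only its last node is in $E^\circ$. Minimality has four consequences.

1. *The walk $\pi$ is a path.* If a node $W$ repeats, cut out the loop between two occurrences. If $W$ becomes an endpoint or non-collider, then one of those occurrences was one, so $W\notin\mathbf Z$. If $W$ becomes a collider, follow forward-pointing edges from its first occurrence. By acyclicity we reach a collider before the second occurrence. So $W\in\mathrm{An}(E^\circ)$ and the number of colliders has not grown. Either way we obtain a shorter active walk with no more colliders.

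2. *No interior node of $\pi$ and no tail node lies in $(\mathbf X\setminus\mathbf Z)\cup\Delta$.* For an interior node, we could truncate $\pi$. For any other tail node, we could start or end the walk along the tail, which removes a collider. Likewise, $X_0\notin\Delta$ and $Y\notin\mathbf X$ unless $X_0=Y$.

3. *Tails are disjoint.* If two tails met, we could replace the part of $\pi$ between their colliders by the two tails up to the meeting node. One collider would replace at least two.

4. *A tail meets $\pi$ only at its own collider.* Suppose the tail of $B$ meets a non-collider $W$. Replace the part of $\pi$ between $B$ and $W$ by the tail, so that $B$ stops being a collider. If $W$ becomes a collider, then the replaced part left $W$ by an outgoing edge. By acyclicity it was not directed from $W$ to $B$, so it contained another collider. The number of colliders drops in both cases.

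So $\pi$ and its tails form a tree, whose only node in $\Delta$ is $Y$.

*Choosing parameters.* Label two states of each tree node by $0$ and $1$, taking state $1$ of $X_0$ to be its state in $\mathbf x$.

- At $Y$, take state $1$ compatible with $\Lambda$. Take state $0$ so that the restrictions $\ell,\ell'$ of $\lambda_Y,\lambda'_Y$ to the two states are linearly independent. This is possible since $\lambda_Y$ and $\lambda'_Y$ are not proportional.
- At any other endpoint or non-collider, take two compatible states. These exist since the node is not in $\mathbf Z$.
- At the last node of a tail, take states $0$ and $1$ with likelihoods $\alpha>\beta\ge0$, respectively.
- At the other tail nodes, take any two states.

Let tree nodes without a tree parent be uniform on $\{0,1\}$. Let nodes with one tree parent copy it, and let each collider be the AND of its two tree parents. Rows for unlabeled states of tree parents are arbitrary. Nodes outside the tree ignore their parents: those in $\mathbf X$ are fixed to their states in $\mathbf x$, and the rest are uniform. These outside nodes contribute only positive constants.

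Summing out a collider and its tail leaves, between its two neighbors, a positive multiple of the invertible matrix

$$\begin{pmatrix}\alpha&\alpha\\ \alpha&\beta\end{pmatrix}.$$

Every other edge of $\pi$ contributes an identity matrix. The priors and the remaining likelihoods, except the likelihood at $Y$, contribute positive diagonal matrices. So the two posteriors on $X_0$ are the normalizations of $L\ell$ and $L\ell'$ for one invertible matrix $L$. They are defined and distinct.

All other nodes of $\mathbf X$ are outside the tree or in $\mathbf Z$, and so take their states in $\mathbf x$ with posterior probability one. Hence the two posteriors of $\mathbf x$ differ.

(b) We use the auxiliary parent of Geiger et al. (1990). Add a binary root $\hat T$ with the single child $T$, and extend $\Lambda$ by hard evidence $\hat T=0$ or $\hat T=1$. The set $C$ is unchanged, so $\hat T$ belongs to $R$ under both extensions. Apply (a), taking $\theta_T$ and $\phi$ as the two halves of the enlarged CPT of $T$. □

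**Theorem 1** We show by induction that an unmarked step $s$ computes the same posterior under $\Lambda$ and $\Lambda'$. Since (M1) fails, the two runs have the same requisite evidence at $s$, and hence the same set $F$ by Proposition 1(a). Since (M2) fails, every CPT in $F$ is a default CPT or comes from an unmarked step, so it is the same in both runs. Proposition 1(b) completes the induction.

Now suppose step $k+1$ is marked. Trace (M2) backward until a step satisfying (M1) is reached. This gives steps $s_1<\dots<s_r=k+1$ such that $s_1$ satisfies (M1) and, for $i>1$:

- step $s_i$ does not satisfy (M1);
- node $T_{s_{i-1}}$ belongs to $F(\mathbf W_{s_i},\Lambda_{s_i})$;
- no step strictly between $s_{i-1}$ and $s_i$ updates that node.

Take a default BN $\theta$ and an alternative CPT $\phi_i$ for $T_{s_i}$ for each $i<r$. Every step outside the chain returns the default CPT of its node. We intend step $s_i$, $i<r$, to return $\phi_i$ under $\Lambda$ and the default CPT under $\Lambda'$.

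Let $\theta^{(i)}$ be the BN just before $s_i$ in the intended run on $\Lambda$. In the intended run on $\Lambda'$, the BN is always $\theta$. Choose an instantiation $\mathbf w_i$ of $\mathbf W_{s_i}$ compatible with $\Lambda_{s_i}$, and set

$$p_i=P_{\theta^{(i)}}(\mathbf w_i\mid\Lambda_{s_i}),\qquad p'_i=P_\theta(\mathbf w_i\mid\Lambda'_{s_i}).$$

Each $p_i-p'_i$ is a rational function of $(\theta,\phi_1,\dots,\phi_{r-1})$. For $i=1$ it is nonzero by Proposition 2(a), since $\theta^{(1)}=\theta$.

For $i>1$, the failure of (M1) gives $p'_i=P_\theta(\mathbf w_i\mid\Lambda_{s_i})$. Set each $\phi_j$ with $j<i-1$ to the default CPT of its node. Then $\theta^{(i)}$ is $\theta$ with only $\phi_{i-1}$ substituted, so the difference is a nonzero function by Proposition 2(b).

We can therefore fix positive parameters with $p_i\neq p'_i$ for all $i$. For $i<r$, let step $s_i$ compare the posterior of $\mathbf w_i$ with $(p_i+p'_i)/2$. It returns $\phi_i$ on the side containing $p_i$ and the default CPT on the other side. By induction the actual runs are the intended ones, and $p_r\neq p'_r$ shows that the answers differ.

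For the running time, $C$ and $F$ can be found by one search in the incidence graph between the nodes of $A$ and their families. This graph has size linear in that of $G$. □

**Theorem 2** Apply Theorem 1 with $\Lambda'=\Lambda-\mathbf Y$, and let $F,K,R$ be the sets for $(\mathbf X,\Lambda)$. If d-separation fails, then $\Lambda[\mathbf X]$ has evidence on $\mathbf Y$ while $\Lambda'[\mathbf X]$ has none. So step $k+1$ satisfies (M1).

If d-separation holds, then $\mathbf Y\cap R=\emptyset$. We show by induction that step $s$ is unmarked whenever $s=k+1$ or $T_s\in F$. Such a step has $\mathbf W_s\subseteq K\cap\mathbf S_s$, so Proposition 1(c) applies. First, $R(\mathbf W_s,\Lambda_s)\subseteq R$ misses $\mathbf Y$, so (M1) fails by Proposition 1(a). Second, $F(\mathbf W_s,\Lambda_s)\subseteq F$, so (M2) fails by the induction hypothesis. □

**Proposition 3** By compactness, all CPT entries returned by the functions $f_N$ are at least some $\delta>0$. The BNs with all entries at least $\delta$ form a compact convex set on which posteriors are continuous. Fix the evidence, and freeze the CPTs of any subset of nodes at values in this set. Brouwer's fixed point theorem gives CPTs for the other nodes that satisfy their own equations. Freezing nothing proves existence.

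Now take a BN that is self-consistent for one of $\Lambda$ and $\Lambda-\mathbf Y$. Freeze its CPTs on $F=F(\mathbf X,\Lambda)$, and solve for the rest under the other evidence. By Proposition 1(a,b), the posterior on $K$ is unchanged. Since $K$ contains $\mathrm{Fa}(N)$ for all $N\in F$, the frozen CPTs still satisfy their equations. Since $K$ contains $\mathbf X$, the answer is the same. □

We prove Proposition 4 next, since Theorem 3 uses it.

**Proposition 4** Define $\tilde\theta^\Lambda_N=\theta_N^{\Lambda[\mathrm{Fa}(N)]}$. By Proposition 1(a), taking requisite evidence for the same set twice changes nothing, so $\tilde\theta$ satisfies the locality equation. The same proposition and our hypothesis show that $Q(\mathbf X\|\Lambda)$ and $Q(\mathbf X\|\Lambda[\mathbf X])$ are always within $\varepsilon$. Fix $\Lambda$ and let $A_0=\mathrm{An}(E)$.

*Nodes in $A_0$.* Let $C_1,\dots,C_r$ be the components of the moral graph of $A_0$ after $H$ is deleted, and let $F_j=F(C_j,\Lambda)$. Families are cliques, so each $N\in A_0$ either has $\mathrm{Fa}(N)\subseteq H$ or belongs to exactly one $F_j$.

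In any BN, sum out $\mathbf V\setminus A_0$ in (1) and fix the hard evidence. Up to a positive constant, what remains is one CPT entry for each $N$ with $\mathrm{Fa}(N)\subseteq H$, multiplied by the functions

$$g_j(C_j)=\prod_{N\in F_j}\theta_N\prod_{N\in C_j}\lambda_N,\qquad j=1,\dots,r.$$

The posterior is therefore defined iff these entries are positive and no $g_j$ is identically zero. In that case the posterior on $A_0\setminus H$ is the product of the normalized $g_j$.

Apply this to $\tilde\theta^\Lambda$. If $\mathrm{Fa}(N)\subseteq H$, then $\Lambda[\mathrm{Fa}(N)]$ is the hard evidence on $\mathrm{Fa}(N)$. That evidence has positive probability in the BN it selects, so the entry for $N$ is positive.

If $N\in F_j$, then $\mathrm{Fa}(N)\subseteq A_0$, and $\mathrm{Fa}(N)\setminus H$ is a nonempty subset of $C_j$. So $(\mathrm{Fa}(N),\Lambda)$ and $(C_j,\Lambda)$ have the same four sets, and $\Lambda[\mathrm{Fa}(N)]=\Lambda[C_j]$. All CPTs in $g_j$ thus come from the *single* BN $\theta^{\Lambda[C_j]}$. By Proposition 1(a,b), $g_j$ is not identically zero and normalizes to $Q(C_j\|\Lambda[C_j])$, which is within $\varepsilon$ of $Q(C_j\|\Lambda)$.

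Hence $\tilde\theta$ is a selection rule. The posteriors of $\theta^\Lambda$ and $\tilde\theta^\Lambda$ on $A_0$ are both products over the components, so they are within $r\varepsilon\le|A_0|\varepsilon$.

*Nodes outside $A_0$.* Let $N\notin A_0$ have parents $\mathbf U$, and put $q=Q(\mathbf U\|\Lambda)$ and $q'=Q(\mathbf U\|\Lambda[\mathrm{Fa}(N)])$. There is no evidence at or below $N$, so the corresponding answers on $\mathrm{Fa}(N)$ are $q\cdot\theta^\Lambda_N$ and $q'\cdot\tilde\theta^\Lambda_N$. These are within $\varepsilon$, and so are their marginals $q$ and $q'$. Therefore $q\cdot\theta^\Lambda_N$ and $q\cdot\tilde\theta^\Lambda_N$ are within $2\varepsilon$.

Add these nodes to $A_0$ one at a time, in topological order. In both BNs, adding $N$ multiplies the current joint posterior by the CPT of $N$. By the last bound and the triangle inequality, each addition increases the distance by at most $2\varepsilon$. The final distance is at most $2|\mathbf V|\varepsilon$. □

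**Theorem 3** (1)⇒(2) is Proposition 4 with $\varepsilon=0$.

(2)⇒(1). Suppose $\mathrm{dsep}(\mathbf X,\Lambda,\mathbf Y)$ and let $N\in F(\mathbf X,\Lambda)$. By Proposition 1(c) with $\mathbf S=\mathbf V$, the set $R(\mathrm{Fa}(N),\Lambda)$ misses $\mathbf Y$. Proposition 1(a) then gives $\Lambda[\mathrm{Fa}(N)]=(\Lambda-\mathbf Y)[\mathrm{Fa}(N)]$. So a local rule selects the same CPTs on $F(\mathbf X,\Lambda)$ under $\Lambda$ and $\Lambda-\mathbf Y$. The answers agree by Proposition 1(a,b).

(3)⇒(2). By Proposition 1(a,b), $t_{N,\mathbf u}(\Lambda)=t_{N,\mathbf u}(\Lambda[\mathrm{Fa}(N)])$, so a two-pass TBN is local.

(2)⇒(3). For each $N$ and $\mathbf u$, let $B_{N,\mathbf u}$ be the set of all pairs of evidence $(\Lambda,\Lambda')$ such that $\mathbf u$ is compatible with $\Lambda$ and $\Lambda[\mathrm{Fa}(N)]\neq\Lambda'[\mathrm{Fa}(N)]$. We seek reference BNs such that

$$t_{N,\mathbf u}(\Lambda)\neq t_{N,\mathbf u}(\Lambda')\quad\text{for all }N,\ \mathbf u\text{ and }(\Lambda,\Lambda')\in B_{N,\mathbf u}\cap\mathcal D^2.\tag{$*$}$$

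For a fixed pair in $B_{N,\mathbf u}$, some $n\mathbf u$ is compatible with $\Lambda$. By Proposition 2(a), the BNs that fail to distinguish this pair form a null set. If $\mathcal D$ is countable, almost every single reference BN therefore satisfies $(*)$.

For general $\mathcal D$, we use the dimension count of Sontag (2002), in the semialgebraic form used by Dym & Gortler (2022). It relies on two facts about semialgebraic sets (Basu et al., 2006). Projections do not increase dimension. Also, a set that projects into $B$ with all fibers of dimension at most $e$ has dimension at most $\dim B+e$.

Let $p$ be the dimension of the space of positive BNs. The set $B_{N,\mathbf u}$ is semialgebraic, because $R$ depends on the evidence only through $E$ and $H$. Its dimension is at most $2d$. For each of its pairs, the failing BNs form a null semialgebraic set, which has dimension at most $p-1$. So the tuples $(\Lambda,\Lambda',\eta_1,\dots,\eta_m)$ in which all $m$ references fail form a set of dimension at most $2d+m(p-1)$. For $m=2d+1$ this is less than $mp$. Its projection on $(\eta_1,\dots,\eta_m)$ is then null, and almost every choice satisfies $(*)$.

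Fix references satisfying $(*)$, and let $\theta$ be any local rule. Whenever $\mathbf u$ is compatible with $\Lambda\in\mathcal D$, set

$$f_{N,\mathbf u}\big(t_{N,\mathbf u}(\Lambda)\big)=\big(\theta^\Lambda_{n|\mathbf u}\big)_n .$$

This is well defined by $(*)$ and locality. Extend $f_{N,\mathbf u}$ arbitrarily to other arguments. The selected BN agrees with $\theta^\Lambda$ on every row whose parent state is compatible with $\Lambda$. All other rows are multiplied by zero in Equation (1), so the posteriors agree.

If $\mathcal D$ is finite and $m=1$, only finitely many test vectors occur. Generic positive weights $w_n$ give them distinct weighted sums. Thresholds placed between consecutive sums then identify the test vector. □

**Corollary 1** Necessity follows from Theorem 3. For sufficiency, let every row of $\theta^\Lambda_N$ be proportional to $q_N(\Lambda)(n)/\lambda_N(n)$ on compatible states and zero on the others. By Equation (1), the posterior is defined and equals $\prod_N q_N(\Lambda)$.

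Proposition 1(c) gives $R(\{N\},\Lambda)\subseteq R(\mathrm{Fa}(N),\Lambda)$. So $q_N(\Lambda)=q_N(\Lambda[\mathrm{Fa}(N)])$ by Proposition 1(a) and the hypothesis. The vector $\lambda_N$ is also retained in $\Lambda[\mathrm{Fa}(N)]$. The rule is thus local, and Theorem 3 applies. □

**Proposition 5** (a) Let the CPT of $B$ be uniform. Let $\theta_a=0.1$ if $\Lambda[\{A\}]$ contains no evidence, and $\theta_a=0.9$ otherwise. This local rule gives $a$ probability $0.1$ without evidence, and probability $0.9$ under both $b$ and $\bar b$. A TBN of the stated kind selects the same BN in all three cases, so these answers would violate the law of total probability.

(b) Let the chain be $A_1\to\dots\to A_d$ and fix $m<d$ references. Consider the evidence with $\lambda_{A_i}=(t_i,1-t_i)$ for $t\in(\tfrac12,\tfrac12+\delta)^d$. Choose $\delta$ so small that the likelihoods of any two complete instantiations have ratio at most $1.01$. For such evidence $\Lambda[\{A_1\}]=\Lambda$, and in every BN the posterior of $a_1$ is within $0.01$ of its prior.

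The test vector of $A_1$ is determined by $m$ numbers that depend continuously on $t$. By invariance of domain, no continuous map from a nonempty open subset of $\mathbb R^d$ to $\mathbb R^m$ is injective. So two such bodies of evidence $\Lambda\neq\Lambda'$ share a test vector. Every two-pass TBN with these references gives $A_1$ the same prior under both, and its two answers on $a_1$ differ by at most $0.02$.

Now take the local rule whose CPTs are all uniform, except that $\theta_{a_1}=0.9$ when the requisite evidence for $A_1$ equals $\Lambda$. Its answer on $a_1$ is at least $0.89$ under $\Lambda$ and at most $0.51$ under $\Lambda'$. It is therefore not equivalent to any two-pass TBN with these references. □
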